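# Short Proofs of Two Flooding-Time Bounds on Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topley states two main bounds on the time that flooding needs to deliver all data to all $n$ nodes of a time-varying digraph. The deterministic bound is $n-1$ iterations, under a condition on cycle lengths. We prove it for every $n$ by a one-paragraph induction, which also gives a stronger conclusion. The probabilistic bound places the expected time, for independent uniform Hamilton cycles, between $\phi(n)+2$ and $\phi(n)+3$, where $2^{\phi(n)}=\ln n/\ln\frac{n}{n-2}$. The original argument for it has a gap. We prove this bound for all sufficiently large $n$ by a birthday estimate, and show that the inequality on which the original argument rests fails for infinitely many $n$.

## I. Introduction

Under flooding, each node repeatedly sends all that it knows to its current out-neighbors. When the links change at every iteration, it is natural to ask how soon every node knows everything. Topley [1] gives one answer for worst-case graphs and one for random graphs.

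The worst-case answer is [1, Thm. III.7]. Its proof establishes a dissemination lemma, encodes the graphs as matrices, cuts their product in half, transposes one half, and joins the halves by pigeonhole. We show that a single forward induction suffices. The point is that a set with no outgoing edge confines the cycles outside it as well as those inside it. This proves the theorem at full strength.

The random answer is [1, Thm. IV.1]. Its formal statement needs repair, and its proof iterates a recursion that omits a variance term (see Sec. IV). In place of a recursion, we estimate the probability that two independent small sets are disjoint. We obtain the intended constants $2$ and $3$, but only for sufficiently large $n$. In this respect we fall short of the claim in [1], which does not restrict $n$.

### A. Related Work

In a network that is connected at every iteration, the informed set grows until it contains every node. This argument appears in O'Dell and Wattenhofer [2] and in Kuhn, Lynch and Oshman [3]. Our deterministic proof adapts it to disconnected graphs.

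The closest probabilistic results concern a single rumor under the pull protocol. Doerr and Kostrygin [4] obtain expected time $\log_2n+\log_2\ln n+O(1)$. Panagiotou and Reisser [5] find the asymptotic distribution by an analysis in three phases. As they do, we normalize the number of informed nodes at time $t$ by $2^t$.

Growing two sets to size about $\sqrt{n\ln n}$ and letting them collide is the method of Bollobás and Fernandez de la Vega [6] for the diameter of random regular graphs. Time reversal is standard and is also used in [1]. We know of no proof of either bound subsequent to [1], and we use no result of [1]–[6].

### B. Outline

Sec. II fixes the model. Secs. III and IV state the deterministic and probabilistic results, and Sec. V concludes. All proofs are in the Appendix (Sec. VI).

## II. Model Assumptions and Algorithmic Goals

Each node $i\in\mathcal V=\{1,\dots,n\}$ starts with its own distinct datum, $\mathcal K_i(0)=\{d_i\}$. Given digraphs $G(k)=(\mathcal V,\mathcal E(k))$, the update is
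$$\mathcal K_j(k+1)=\mathcal K_j(k)\cup\bigcup_{(i,j)\in\mathcal E(k)}\mathcal K_i(k).$$
Let $F_w(k)$ be the set of nodes holding $d_w$ at time $k$. Thus $F_w(k+1)$ consists of $F_w(k)$ and its out-neighbors in $G(k)$.

The goal is the *full knowledge state* (FKS), in which $\sum_i|\mathcal K_i(k)|=n^2$. We write $T$ for the first time it holds.

## III. Main Results: Deterministic Communication

**Theorem 1.** *Let $n\ge2$. Suppose that, for each $k\in\{0,\dots,n-2\}$, every node lies on a directed cycle of $G(k)$ with at least $\min\{k+2,\,n-k\}$ nodes. Then $|F_w(k)|\ge k+1$ for all $w$ and all $k\le n-1$. In particular, FKS holds at time $n-1$.*

The hypothesis of [1, Thm. III.7] asks for cycles with at least $k+2$ nodes when $k<\lceil n/2\rceil$, and at least $n-k$ nodes afterwards. Its conclusion is FKS at time $n-1$. Theorem 1 therefore contains it. The bound at intermediate times is obtained in [1, Thm. III.6] only by requiring Hamilton cycles for all $k\ge\lceil n/2\rceil$.

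## IV. Main Results: Probabilistic Communication

Now let $G(0),G(1),\dots$ be independent, uniformly random directed Hamilton cycles. Put
$$\kappa=\phi(n)+2,\qquad u_k=n-|F_1(k)|,\qquad m_k=\mathbb E u_k .$$
By symmetry, $\mathbb E\sum_i|\mathcal K_i(k)|=n^2-nm_k$.

In [1, eq. (9)], the "expected time" of FKS is defined as the first $k$ with $m_k=0$. Read literally, this is $n-1$, because with positive probability one cycle is repeated throughout. The proof in [1] actually works with the criterion $nm_k<1$, while the discussion and simulations concern $\mathbb ET$. We treat both readings.

**Theorem 2.** *Fix $\delta>0$. For all sufficiently large $n$, we have $nm_k<1$ for every integer $k\ge\phi(n)+2+\delta$, and $nm_k>1$ for every integer $0\le k\le\phi(n)+2-\delta$.*

In [1], the second inequality is asserted with $\delta=1$ and the first with $\delta=0$. The derivation uses $(n-1)m_{k+1}=m_k(m_k-1)$, whereas the true identity, (2) below, has the additional term $\operatorname{Var}u_k$. Example 6 shows that the first inequality is false with $\delta=0$. For the expected time itself, no margin is needed.

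**Theorem 3.** *For all sufficiently large $n$,*
$$\phi(n)+2<\mathbb ET<\phi(n)+3 .$$

We do not reprove [1, Thm. IV.2], on the first node to collect all data. Its argument requires $m_k<1$ at time $\phi(n)$, while Lemma 4 below gives $m_k\ge(1-o(1))\sqrt n$ for $k\le\phi(n)$.

## V. Conclusion

The deterministic bound follows from looking at both sides of one cut. The probabilistic bound, for large $n$, follows from one birthday estimate and an examination of the final iterations.

### A. Future Work

We have not determined whether $\phi(n)+2\le\mathbb ET\le\phi(n)+3$ holds for every $n\ge3$. The simulations in [1] suggest that it does.

## VI. Appendix

**Theorem 1.** *Proof.* The claim holds at time $0$. Suppose that it first fails at time $k+1\le n-1$. Then $S=F_w(k)$ has exactly $k+1$ nodes, and no edge of $G(k)$ leaves $S$. Hence every directed cycle of $G(k)$ lies wholly in $S$ or wholly in $\mathcal V\setminus S$. Both sets are nonempty, and a node in the smaller one lies on no cycle with more than $\min\{k+1,\,n-k-1\}$ nodes. This contradicts the hypothesis. ∎

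The rest of the Appendix concerns random cycles. We begin with two observations, writing $(s)_r=s(s-1)\cdots(s-r+1)$.

*Counting.* If $r<n$ given directed edges form disjoint paths, contracting them shows that the random cycle contains them all with probability $1/(n-1)_r$. Otherwise this probability is $0$.

Let $c(S)$ count the cycle edges inside a fixed set $S$ of $s<n$ nodes. When such a path system is built in $S$ edge by edge, there are $(s-j)(s-j-1)$ choices after $j$ edges. Therefore, for $r<n$ and $\theta\ge0$,
$$\mathbb E\,(c(S))_r=\frac{(s)_r(s-1)_r}{(n-1)_r}\le\Big(\frac{s^2}{n}\Big)^r,\qquad 
\mathbb E\,e^{\theta c(S)}\le\exp\Big(\frac{s^2}{n}(e^\theta-1)\Big).\tag{1}$$
The last bound follows from $e^{\theta c}=\sum_r(e^\theta-1)^r(c)_r/r!$.

A node stays uninformed exactly when its predecessor is also uninformed. So $u_{k+1}=c(\mathcal V\setminus F_1(k))$, and
$$(n-1)m_{k+1}=\mathbb E\,u_k(u_k-1).\tag{2}$$

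*Reversal.* The nodes whose knowledge at time $a$ reaches $i$ by time $a+b$ are found by flooding from $i$ along $G(a+b-1),\dots,G(a)$ with all edges reversed. This set is distributed as $F_i(b)$ and is independent of $G(0),\dots,G(a-1)$. In particular, $n-|\mathcal K_i(k)|$ is distributed as $u_k$.

Put $\varepsilon=n^{-1/9}$ and $\mu_k=n^2\exp(-2^k/n)$. Since $2^\kappa=2n\ln n+O(\ln n)$,
$$\mu_k=(1+o(1))\,n^{2(1-2^{k-\kappa})}\quad\text{uniformly for }k\le\kappa+2.\tag{3}$$

**Lemma 4.** *For large $n$ and $0\le k\le\kappa+2$,*
$$(1-\varepsilon)\mu_k\le nm_k\le(1+\varepsilon)\max\{\mu_k,1/n\}.$$

*Proof.* Let $a=\lfloor k/2\rfloor$, $b=k-a$ and $z=2^k/n$. Then $z=O(\ln n)$ and $2^a\le2^b=O(\sqrt{n\ln n})$.

Choose a node $i$ uniformly, and let $B$ be the set of nodes whose knowledge at time $a$ reaches $i$ by time $k$. Node $i$ lacks $d_1$ at time $k$ exactly when $B$ misses $F_1(a)$. The two sets are independent, and $B$ is uniform given its size. With $f=|F_1(a)|\le2^a$ and $g=|B|\le2^b$, we get
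$$\Big(1-\frac{2^a}{n-2^b}\Big)^{2^b}\le\frac{m_k}{n}=\mathbb E\prod_{r=0}^{g-1}\Big(1-\frac f{n-r}\Big)\le\mathbb E\,e^{-fg/n}.$$
The left side is $e^{-z-O(z2^b/n)}$, which gives the lower bound.

For the upper bound, write $f=2^a(1-D)$, $g=2^b(1-D')$ and $y=\min\{z,3\ln n\}$. Then $fg/n\ge y(1-D)(1-D')\ge y(1-D-D')$, so
$$m_k/n\le e^{-y}\,\mathbb Ee^{yD}\,\mathbb Ee^{yD'}.$$
Let $c_t$ count the edges of $G(t)$ inside $F_1(t)$. Then $|F_1(t+1)|=2|F_1(t)|-c_t$ and $c_0=0$, so $D=\sum_{t=1}^{a-1}c_t/2^{t+1}$. Apply (1) conditionally at each iteration, with $s\le2^t$ and $e^\theta-1\le\theta e^\theta$. Separating the term $t=1$ gives
$$\ln\mathbb Ee^{yD}\le\frac yn\sum_{t=1}^{a-1}2^{t-1}e^{y/2^{t+1}}\le\frac yn\big(n^{3/4}+2^an^{3/8}\big)=o(\varepsilon).$$
By reversal, the same argument applies to $D'$. ∎

**Theorem 2.** *Proof.* Combine Lemma 4 with (3) and the fact that $m_k$ is nonincreasing in $k$. ∎

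The next lemma passes from one datum to all data.

**Lemma 5.** *Uniformly for $k\ge1$,*

*(a)* $\ \mathbb P(T>k)\le(18\,nm_k+1)/20+O(1/n)$,

*(b)* $\ \mathbb P(T\le k)\le\mathbb E\big[1/\max\{1,u_{k-1}\}\big]+O(1/n)$.

*Proof.* Form an undirected graph $H$ by joining two nodes if they lack a common datum at time $k-1$. Let $H$ have $h$ edges, of which $Y$ are used by $G(k-1)$ in either direction. Then $T>k$ exactly when $Y\ge1$. Each used edge leaves its head short of a datum, so $\mathbb EY\le nm_k$.

Put $\lambda=\mathbb E[Y\mid H]=2h/(n-1)$ and $S_r=\mathbb E[\binom Yr\mid H]$. Any $r$ edges have $2^r$ orientations, and any two edges have at least two orientations as disjoint directed paths. By the counting observation,
$$S_r\le(1+O(1/n))\frac{\lambda^r}{r!}\quad(r=2,3),\qquad S_2\ge\frac{\lambda^2}4-O(\lambda/n).$$

(a) If $\lambda\le6/5$, Bonferroni's inequality bounds $\mathbb P(Y\ge1\mid H)$, up to $O(1/n)$, by
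$$\lambda-\frac{\lambda^2}4+\frac{\lambda^3}6\le\lambda-\frac{\lambda^2}{20}\le\frac{18\lambda+1}{20}.$$
For larger $\lambda$, the last expression exceeds $1$. Now take expectations.

(b) Cauchy–Schwarz gives $\mathbb P(Y\ge1\mid H)\ge\lambda^2/(\lambda+2S_2)$ when $\lambda>0$. Hence $\mathbb P(Y=0\mid H)\le1/(1+\lambda)+O(1/n)$.

At time $k-1$, let $\alpha_w$ nodes lack $d_w$, and let node $i$ lack $\beta_i$ data. If $i$ lacks $d_w$, then $1+\deg_H i\ge\alpha_w$. Since $\lambda$ is at least the average degree of $H$, convexity gives
$$\frac n{1+\lambda}\le\sum_i\frac1{1+\deg_H i}\le|\{i:\beta_i=0\}|+\sum_{(w,i):\ i\text{ lacks }d_w}\frac1{\alpha_w\beta_i}.$$
Because $2/(\alpha\beta)\le\alpha^{-2}+\beta^{-2}$, the last sum is at most
$$\frac12\sum_{\alpha_w>0}\frac1{\alpha_w}+\frac12\sum_{\beta_i>0}\frac1{\beta_i}.$$
Each $\alpha_w$ and each $\beta_i$ is distributed as $u_{k-1}$, so taking expectations proves (b). ∎

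**Theorem 3.** *Proof.* Let $k$ be an integer nearest to $\kappa$. Put $x=k-\kappa\in[-\frac12,\frac12]$ and $p=\mathbb P(T>k)$.

By (3), $\mu_k>1/n$. For $1\le j\le k$, Lemma 4, equation (2) and the identity $\mu_{j-1}=n\sqrt{\mu_j}$ therefore give
$$m_{j-1}\sim\sqrt{\mu_j},\qquad\operatorname{Var}u_{j-1}\le m_{j-1}+O(\varepsilon)\,m_{j-1}^2.\tag{4}$$
By Lemma 5(b) and Chebyshev's inequality,
$$\mathbb P(T\le j)\le\frac2{m_{j-1}}+\mathbb P\Big(u_{j-1}<\frac{m_{j-1}}2\Big)+O(1/n)=O(\mu_j^{-1/2}+\varepsilon).\tag{5}$$

By (3), $\mu_{k-1}\ge n^{1/2}$ and $\mu_{k+1}\le n^{-1/2}$. Thus $\mathbb P(T\le k-1)=O(\varepsilon)$, and $q:=\mathbb P(T>k+1)\le nm_{k+1}=O(\varepsilon)$. Disjoint blocks of $k+1$ iterations are independent, so $\mathbb P(T>\ell(k+1))\le q^\ell$. Summing $\mathbb P(T>j)$ over $j\ge0$ yields $\mathbb ET=k+p+O(k\varepsilon)$, and so
$$\mathbb ET-\kappa=x+p+o(1/\ln n).\tag{6}$$

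It suffices to show that (6) eventually lies in $(0,1)$ along any sequence of $n$ on which $\mu_k$ has a limit $\mu\in[0,\infty]$.

*Case $\mu=0$.* Here $x\ln n\to+\infty$ by (3), and $p\le nm_k\to0$. So (6) is positive and at most $\frac12+o(1)$.

*Case $\mu=\infty$.* Here $x\ln n\to-\infty$, and $p\to1$ by (5). So (6) is below $1$ and at least $\frac12-o(1)$.

*Case $0<\mu<\infty$.* Here $x\ln n\to-\frac12\log_2\mu$, so $x\to0$. If $\mu>1$, this limit is negative and (6) is below $1$. If $\mu\le1$, then (6) is at most $\frac{19}{20}+o(1)$ by Lemma 5(a).

For positivity, (4) shows that $u_{k-2}^2/n\to\sqrt\mu$ in probability. By (1), the $r$th factorial moment of $u_{k-1}$ given $u_{k-2}$ tends in probability to $(\sqrt\mu)^r$. Hence $u_{k-1}$ converges in law to a Poisson variable $Z$ of mean $\sqrt\mu$. Lemma 5(b) now gives $p\ge\frac12\mathbb P(Z\ge2)-o(1)$, so (6) is positive. ∎

The following example is not used in the proofs above.

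**Example 6.** *For infinitely many $n$, there is an integer $k\ge\phi(n)+2$ with $nm_k>1$.*

Given a large integer $k$, take the largest $n$ with $\phi(n)+2\le k$. Then $2^k=2n\ln n+O(\ln n)$. For $t\le k-4$, Lemma 4 gives $m_t\ge n^{7/8}/2$, and we always have $n-m_t\le2^t$. By (2) and Jensen's inequality,
$$\frac{m_{t+1}}n\ge\Big(\frac{m_t}n\Big)^2\Big(1-\frac{n-m_t}{(n-1)m_t}\Big)\ge\Big(\frac{m_t}n\Big)^2\big(1-O(2^tn^{-15/8})\big).$$
Iterating from $m_0=n-1$ gives
$$m_{k-3}\ge n(1-1/n)^{2^{k-3}}\big(1-O(k2^kn^{-15/8})\big)\ge n^{3/4}-1.$$
For $r=3,4$, equation (1) and Jensen's inequality then give
$$\mathbb E(u_{k-2})_r\ge n^{-r}\,\mathbb E\max\{u_{k-3}-r,0\}^{2r}\ge n^{r/2}\big(1-O(n^{-3/4})\big).$$
Finally, $(u)_2(u-1)_2=(u)_4+2(u)_3$. By (2) and (1),
$$nm_k\ge\mathbb E(u_{k-1})_2\ge\frac{\mathbb E(u_{k-2})_4+2\,\mathbb E(u_{k-2})_3}{n^2}\ge1+\frac2{\sqrt n}-O(n^{-3/4})>1.\qquad∎$$
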